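# Capacity Results for the Gaussian Cognitive Radio Channel With Common Message in Weak Interference

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the real scalar Gaussian cognitive radio channel with common message (CRCC) in weak interference, $|b|\le1$. Here $b$ and $a$ are the cross gains into the primary and cognitive receivers, and $P_1,P_2$ are the primary and cognitive powers. Without a common message, it is optimal to use dirty paper coding (DPC) and to treat interference as noise at the primary receiver. We ask whether this survives a common message. We prove that Gaussian superposition coding with DPC attains the whole capacity region in four explicit regimes. One of them is $b^2(9+8P_2)\le1$, with $a$ and $P_1$ arbitrary. In contrast, if $1/3<ab<1$, $P_2$ is large and $P_1\ge P_2^2$, the scheme is strictly suboptimal even with time sharing, and decoding part of the weak interference improves on it. Both endpoints of this interval are sharp. The converse rests on a new extremal entropy inequality.

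## I. INTRODUCTION

In the cognitive radio channel (CRC) [2], two senders share a medium and one of them knows the other's message. Monemizadeh, Abed Hodtani and Fehri [1] added a third message, known to both senders and wanted by both receivers. They proposed a rate region for the resulting CRCC and gave no converse.

For Gaussian channels in weak interference, the capacity region is known when any one message is absent. With no common message it was found by Wu, Vishwanath and Arapostathis [3] and by Jovičić and Viswanath [4]. With no primary private message it was found by Liang *et al.* [5]. With no cognitive private message the channel is a two-antenna broadcast channel, covered by Geng and Nair [6]. Related models with other demands or no cognition are treated in [8]–[10]. We know of no earlier capacity theorem for the Gaussian CRCC in weak interference with all three messages.

The closest result is [6], which proves that superposition coding with DPC is optimal when both antennas know all three messages. Its converse may give either private message to the other receiver as side information, because either encoding order is available. In the CRCC only the cognitive sender can encode last. A converse must then allow for a cognitive codeword that acts as non-Gaussian noise, dependent on the primary codeword, at both receivers.

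We ask whether the primary receiver may still treat weak interference as noise. We show that it may in four regimes (Theorem 1). We also show that the Gaussian scheme which does so is suboptimal for $1/3<ab<1$ at suitable powers (Theorem 2). The tool is an extremal inequality (Theorem 3). Unlike those of [6] and [17], it constrains the interfering signal through its conditional entropy. Its proof uses the score martingale, as in [15], [16], and stochastic localization [14]. Comparing error covariances with Gaussian ones along a noise flow is in the spirit of [18].

Section II gives the definitions, Section III the theorems and Section IV their consequences. Section V concludes, and the appendices contain the proofs.

## II. DEFINITIONS

Logarithms are natural and $C(x)=\frac12\log(1+x)$. For random vectors in $\mathbb R^n$, all entropies, informations, divergences and mean square errors are divided by $n$. We write $\langle A,B\rangle=\frac1nE[A\cdot B]$, $\|A\|^2=\langle A,A\rangle$ and $\mathsf N(A|B)=e^{2h(A|B)}/(2\pi e)$.

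*Definition 1 (Gaussian CRCC):* The outputs are
$$Y_1=X_1+bX_2+Z_1,\qquad Y_2=aX_1+X_2+Z_2,\tag{1}$$
with white standard Gaussian noises. The messages $M_0,M_1,M_2$ are independent and uniform, with rates $R_0,R_1,R_2$. The codeword $X_1$ is a function of $(M_0,M_1)$, the codeword $X_2$ is a function of $(M_0,M_1,M_2)$, and $\|X_i\|^2\le P_i$. Receiver $i$ decodes $(M_0,M_i)$. The capacity region under vanishing average error is $\mathcal C$.

Put $h_1=(1,b)^T$, $h_2=(a,1)^T$ and
$$\Sigma_1^\pm=1+(\sqrt{P_1}\pm b\sqrt{P_2})^2,\qquad \Sigma_2^\pm=1+(a\sqrt{P_1}\pm\sqrt{P_2})^2.$$

*Definition 2 (DPC Region):* Take $q\ge0$ and $2\times2$ matrices $K_0,K_1\succeq0$ such that the diagonal entries of $K_0+K_1$ are at most $P_1$ and $P_2-q$. Put
$$w_i^2=h_i^TK_0h_i,\quad v_i^2=h_i^TK_1h_i,\quad N_1=1+b^2q,\quad N_2=1+q,$$
$$A_i=C\Big(\frac{w_i^2}{v_i^2+N_i}\Big),\qquad B_1=C(v_1^2/N_1),\qquad B_2=C(q),$$
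with $w_i,v_i\ge0$. The region $\mathcal R_{DPC}$ is the union, over these choices, of the nonnegative triples with
$$R_2\le B_2\tag{2-1}$$
$$R_0+R_1\le A_1+B_1\tag{2-2}$$
$$R_0+R_2\le A_2+B_2\tag{2-3}$$
$$R_0+R_1+R_2\le A_2+B_1+B_2.\tag{2-4}$$
For the time-shared region $\mathcal R^{ts}_{DPC}$, we average the right sides over finitely many choices of $(K_0,K_1,q)$, impose the power constraints only on average, and take the closure of the union.

## III. MAIN RESULTS

### A. The Capacity Region in Four Regimes

*Theorem 1:* Let $|b|\le1$. Then $\mathcal C=\mathcal R_{DPC}$ if any one of the following holds:

(i) $b^2(9+8P_2)\le1$;

(ii) $\Sigma_1^\pm\ge9b^2\Sigma_2^\pm$ for both signs;

(iii) $ab<0$, $a^2P_1\ge P_2$ and $P_1\ge b^2P_2$;

(iv) $(1+P_2)\Sigma_1^\pm\le(1+b^2P_2)\Sigma_2^\pm$ for both signs.

*Proof:* See Appendix A.

Case (iv) is an elementary analogue of the very weak interference regime of [3]. The other cases use Theorem 3.

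### B. A Gain From Decoding Weak Interference

*Theorem 2:* Let $0<|b|\le1$ and $1/3<ab<1$. There is a number $P_*(a,b)$ such that $\mathcal R^{ts}_{DPC}\subsetneq\mathcal C$ whenever $P_2\ge P_*$ and $P_1\ge P_2^2$. A point outside $\mathcal R^{ts}_{DPC}$ is achieved by a scheme in which receiver 1 decodes part of $M_2$.

*Proof:* See Appendix B.

### C. An Extremal Inequality

*Theorem 3:* Let $(W,X,X')$ take finitely many values, with $X,X'\in\mathbb R^n$. Let $Z,Z'$ be standard Gaussian vectors, independent of this triple and of each other. For $|\beta|\le1$ put
$$Y_2=X'+Z,\qquad Y_1=X+\beta Y_2+\sqrt{1-\beta^2}\,Z'.$$
Let $N_2\ge1$, $N_1=1-\beta^2+\beta^2N_2$ and $\kappa>0$, and suppose that
$$\kappa\ge3\beta,\qquad0\le\kappa v_2\le v_1,\qquad\kappa^2(v_2^2+N_2)>v_1^2+N_1.\tag{3}$$
If
$$\mathsf N(Y_2|W,X)\ge N_2,\qquad\mathsf N(Y_2|W)\le v_2^2+N_2,\tag{4-1}$$
$$\|Y_1-\kappa Y_2\|^2\le(v_1-\kappa v_2)^2+(\kappa-\beta)^2N_2+1-\beta^2,\tag{4-2}$$
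then $\mathsf N(Y_1|W)\le v_1^2+N_1$.

*Proof:* See Appendix C.

## IV. RAMIFICATIONS OF MAIN RESULTS

### A. A Strong Primary Sender

*Remark 1:* Fix $0<|b|\le1$ and $ab\ne1/3$. Consider the statement "for every $P_2$, $\mathcal C=\mathcal R_{DPC}$ for all sufficiently large $P_1$." It holds **if and only if $ab\notin(1/3,1)$**.

Indeed, for large $P_1$, (iii) covers $ab<0$ and (ii) covers $0\le ab<1/3$. For $ab\ge1$,
$$\Sigma_1^\pm/\Sigma_2^\pm\to a^{-2}\le b^2\le(1+b^2P_2)/(1+P_2).$$
One of these inequalities is strict unless $a=b=\pm1$, and in that case $\Sigma_1^\pm=\Sigma_2^\pm$. So (iv) applies. Theorem 2 gives the other direction.

### B. One-Sided Channel With Common Message

*Remark 2:* If $b=0$, condition (i) always holds. This determines the capacity region of the one-sided CRCC for every $a$, $P_1$ and $P_2$.

### C. Cognitive Radio Channel Without Common Message

*Remark 3:* Setting $R_0=0$ and $K_0=0$ in (2) gives the capacity region of [3], [4], which does not depend on $a$. The dependence on $ab$ in Remark 1 is therefore caused by the common message.

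### D. The Rate Region of [1]

*Remark 4:* The coding technique in Theorem 2 is not new. Binned cognitive codewords decoded at both receivers appear in [1], [2] and [7], and the bound $R_1<I(U;Y_1,V|W)$ in Appendix B is [1, (3-1)] with $W_1$ constant. What is new is that this technique gives a strict gain in weak Gaussian interference.

*Remark 5:* We do not invoke the theorems of [1], because their region is not always achievable. Let $Y_1=Y_2=X_2$ be a fair bit. In the notation of [1], take $W_0,U_1,U_2$ constant, $W_1$ an independent fair bit, and $W_2=(W_1,X_2)$. All sixteen constants in [1, Theorem 1] then equal one bit. The region contains $(R_0,R_1,R_2)=(0,1,1)$ bits, although the sum capacity is one bit.

## V. CONCLUSION

We found the capacity region of the Gaussian CRCC in four weak interference regimes. For a sufficiently strong primary sender, the optimality of superposition coding with DPC has sharp thresholds at $ab=1/3$ and $ab=1$. We have not determined the capacity region outside the four regimes, nor the size of the gain in Theorem 2.

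## APPENDIX A
## PROOF OF THEOREM 1

Notation introduced in an appendix is local to it. Changing the signs of $X_2$ and $Y_2$ replaces $(a,b)$ by $(-a,-b)$, so here and in Appendix B we assume $b\ge0$.

**Achievability:** Let $(X_1,X_2)^T=W+U+(0,G)^T$, where $W,U,G$ are independent centered Gaussians with covariances $K_0,K_1,q$. Put $V=G+\frac q{1+q}h_2^TU$. By [11], $I(V;Y_2|W)-I(V;U)=B_2$.

The $W$-codeword carries $M_0$ and a part of $M_1$ of rate $T=(R_1-B_1)^+$. On it we superpose a $U$-codebook for the rest of $M_1$, and a $V$-codebook for $M_2$ binned against $U$. Receiver 1 decodes $(W,U)$ and receiver 2 decodes $(W,V)$. The covering and packing lemmas [12] give, after closure, the conditions
$$R_1-T\le B_1,\quad R_0+R_1\le A_1+B_1,\quad R_2\le B_2,\quad R_0+T+R_2\le A_2+B_2.$$
These follow from (2). Coded time sharing likewise achieves $\mathcal R^{ts}_{DPC}$.

**Basic converse bounds:** Only the marginal channels matter, so we may take
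$$Y_1=(1-ab)X_1+bY_2+\sqrt{1-b^2}\,Z'.$$
Given a code, let $K$ be the symmetric matrix with diagonal $(P_1,P_2)$ and off-diagonal entry $\langle X_1,X_2\rangle$. It dominates the second moment matrix of the inputs. Put $\Sigma_i=1+h_i^TKh_i$. The pair $(\Sigma_1,\Sigma_2)$ is a convex combination of the two pairs $(\Sigma_1^\pm,\Sigma_2^\pm)$.

Define $q$ by $\mathsf N(Y_2|M_0,M_1)=1+q=N_2$. Then $0\le q\le\|X_2-E[X_2|M_0,M_1]\|^2$. Since $X_1$ is a function of $(M_0,M_1)$, the matrix $K'=K-\mathrm{diag}(0,q)$ is positive semidefinite. The conditional entropy power inequality gives $\mathsf N(Y_1|M_0,M_1)\ge N_1$. Fano's inequality now yields
$$R_2\le B_2,\qquad R_0+R_1\le\tfrac12\log\frac{\Sigma_1}{N_1},$$
$$R_0\le\tfrac12\log\frac{\Sigma_2}{\mathsf N(Y_2|M_0)},\qquad R_1\le\tfrac12\log\frac{\mathsf N(Y_1|M_0)}{N_1}.$$
We omit the $o(1)$ terms, which is harmless because the parameter set in Definition 2 is compact.

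Every split $K'=K_0+K_1$ has $\Sigma_i=w_i^2+v_i^2+N_i$, so (2-1) and (2-2) hold. Suppose that
$$v_2^2+N_2\le\mathsf N(Y_2|M_0).\tag{A-1}$$
Then $R_0\le A_2$, which gives (2-3). The last bound (2-4) follows if in addition
$$A_1\le A_2\quad\text{or}\quad\mathsf N(Y_1|M_0)\le v_1^2+N_1.\tag{A-2}$$
Under (iv), $\Sigma_1/\Sigma_2\le(1+b^2P_2)/(1+P_2)\le N_1/N_2$, so $K_1=0$ satisfies (A-1) and (A-2).

**Choice of the split in cases (i)–(iii):** Let $\epsilon=1$ if $h_1^TK'h_2>0$ and $\epsilon=-1$ otherwise. The vectors $g_1=\epsilon K'^{1/2}h_1$ and $g_2=K'^{1/2}h_2$ make an angle $\psi\in[0,\pi/2]$. If either is zero, set $\psi=\pi/2$. For each $\varphi\in[0,\pi/2-\psi]$ there is an orthonormal basis $(e,f)$ in which
$$g_2=|g_2|(\sin\varphi,\cos\varphi),\qquad g_1=|g_1|(\sin(\varphi+\psi),\cos(\varphi+\psi)).$$
Take $K_1=K'^{1/2}ee^TK'^{1/2}$ and $K_0=K'-K_1$. The coordinates of $g_i$ are then $(v_i,w_i)$.

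Choose the largest $\varphi$ satisfying (A-1); the value $0$ qualifies. We are done if $A_1\le A_2$. Otherwise $w_1>0$, so $\varphi<\pi/2-\psi$. Hence $w_2>0$ and (A-1) is an equality. Put $\kappa=w_1/w_2$ and $\beta=\epsilon b$. We apply Theorem 3 to $(\epsilon Y_1,Y_2)$, with $W=M_0$ and $X=\epsilon(1-ab)X_1$.

Condition (4-1) holds by construction. Since $\tan\varphi\le\tan(\varphi+\psi)$, we have $\kappa v_2\le v_1$. Also
$$\|\epsilon Y_1-\kappa Y_2\|^2\le|g_1-\kappa g_2|^2+(\beta-\kappa)^2(q+1)+1-\beta^2,$$
which is (4-2). The inequality $A_1>A_2$ reads
$$\kappa^2(v_2^2+N_2)>v_1^2+N_1.\tag{A-3}$$
It remains to check $\kappa\ge3\beta$.

- Under (i), (A-3) and $\kappa v_2\le v_1$ give $\kappa^2>N_1/N_2\ge(1+b^2P_2)/(1+P_2)\ge9b^2$.
- Under (ii), adding $\kappa^2w_2^2=w_1^2$ to (A-3) gives $\kappa^2>\Sigma_1/\Sigma_2\ge9b^2$.
- Under (iii), $h_1^TK'h_2$ lies between the two numbers $(\sqrt{P_1}\pm b\sqrt{P_2-q})(a\sqrt{P_1}\pm\sqrt{P_2-q})$. Both are nonpositive, so $\beta<0$.

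Theorem 3 now gives (A-2). ∎

## APPENDIX B
## PROOF OF THEOREM 2

Put $k=1/(ab)\in(1,3)$ and $P=1+P_2$. All asymptotics are for $P\to\infty$, uniformly in $P_1\ge P_2^2$.

**An auxiliary maximization:** For $z\ge0$, the matrix $M_z=\begin{pmatrix}1&0\\kz&k-1\end{pmatrix}$ has singular values
$$\sigma_\pm=\tfrac12\Big(k\sqrt{1+z^2}\pm\sqrt{k^2z^2+(k-2)^2}\Big),\qquad\sigma_+\sigma_-=k-1.$$
The ratio $\mu(z)=(\sigma_++\sigma_-)/(\sigma_+-\sigma_-)$ decreases strictly to $1$, and $(\log\sigma_+)'=z\mu(z)/(1+z^2)$. Since $\sigma_-\to0$ as $z\to\infty$, we can fix $z_*>0$ with $\sigma_-^2<3-k$. Put $\mu=\mu(z_*)>1$. For unit vectors $e$ with nonnegative entries, define
$$f(z,e)=\log|M_ze|-\tfrac\mu2\log(1+z^2).$$
This function tends uniformly to $-\infty$ as $z\to\infty$. By the derivative formula, its maximum $f_*$ is attained only at $(z_*,e_*)$, where $e_*$ is the positive top eigenvector of $M_{z_*}^TM_{z_*}$.

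The lower right entry of that matrix gives $e_{*1}^2=\sigma_+^2(1-\sigma_-^2)/(\sigma_+^2-\sigma_-^2)$. Hence
$$m^2:=\frac{k^2(1+z_*^2)e_{*1}^2}{\sigma_+^2}=1+\frac{\sigma_-(3-k-\sigma_-^2)}{\sigma_+-\sigma_-}>1.$$
Set $\delta=\frac12\log m>0$.

**A bound on the time-shared region:** Given $(K_0,K_1,q)$, put
$$\ell=\sqrt{(K_1)_{22}},\quad\rho=N_2+\ell^2,\quad e=(\sqrt{N_2},\ell)^T/\sqrt\rho,\quad z=v_2/\sqrt{N_2}.$$
Since $h_1/b=kh_2-(k-1)(0,1)^T$, we have $v_1/b\le kv_2+(k-1)\ell$. Also $N_1\ge b^2N_2$. Therefore
$$\mu(A_2+B_2)+B_1+B_2\le\tfrac\mu2\log(w_2^2+v_2^2+N_2)+\tfrac12\log\rho+f(z,e).\tag{B-1}$$
Define
$$L(R)=\mu R_0+R_1+(\mu+1)R_2,\qquad\Lambda=\tfrac\mu2\log\Sigma_2^++\tfrac12\log P+f_*.$$
Let $E$ denote the time-sharing average, so that $E\rho\le P$ and $E[w_2^2+v_2^2+N_2]\le\Sigma_2^+$. Add (2-4) to $\mu-1$ times (2-3), and use (B-1) and Jensen's inequality. Every time-shared triple satisfies
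$$\Lambda-L(R)\ge[EB_2-R_2]+\tfrac12[\log P-E\log\rho]+[f_*-Ef],\tag{B-2}$$
and each bracket is nonnegative.

**Codebook generation and decoding:** Choose $N_2=1+q=Pe_{*1}^2$, $\ell=\sqrt P\,e_{*2}$, $v_2=z_*\sqrt{N_2}$ and $q'=\sqrt P$. Let $W,U,G,G'$ be independent centered Gaussians with variances $1,1,q-q',q'$. Put
$$X_1=\omega W+\frac{v_2+\ell}aU,\qquad X_2=-\ell U+G+G',\qquad V=G+\frac{q-q'}{1+q}v_2U,$$
where $\omega^2=P_1-(v_2+\ell)^2/a^2$. The power constraints hold. In the notation of Definition 2, $w_1=\omega$, $w_2=a\omega$ and $v_1=b(kv_2+(k-1)\ell)$.

The $W$-codeword carries $M_0$. On it we superpose a $U$-codebook for $M_1$ and a $V$-codebook, binned against $U$, for a part of $M_2$ of rate $R_c$. The rest of $M_2$ is sent through $G'$ at rate $C(q')$, by DPC against all other signals.

Receiver 2 decodes $(W,V)$ jointly. Since $I(V;Y_2|W)-I(V;U)=B_2-C(q')$, it succeeds if
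$$R_c<B_2-C(q'),\qquad R_0+R_c<A_2+B_2-C(q').$$
Receiver 1 decodes $W$ and then $(U,V)$ jointly. Its errors are a wrong $W$, a wrong $U$ with the right $V$, and a wrong $U$ with a wrong $V$. Their probabilities vanish if, respectively,
$$R_0<A_1,\qquad R_1<I(U;Y_1,V|W),$$
$$R_1+R_c<I(U,V;Y_1|W)=B_1+C(b^2q)-C(b^2q').$$
In the last bound, the binning rate $I(U;V)$ cancels against the exponent for independent $U$- and $V$-words to be jointly typical.

We have $A_1-A_2\to\log m=2\delta$, $B_2-C(q')\to\infty$ and $B_1=O(1)$. Moreover $I(U;Y_1,V|W)\to\infty$. Indeed, $Y_1-bV-\omega W$ contains $U$ with amplitude at least $b(k-1)\ell$, which is of order $\sqrt P$, in independent noise of variance $1+b^2\sqrt P$.

Take $R_c=B_2-C(q')-\delta$. For large $P$ we obtain
$$R^\circ=(A_2+\delta,\ B_1+\delta-\varepsilon,\ B_2-\delta)\in\mathcal C,$$
where $\varepsilon=C(q)-C(b^2q)-C(q')+C(b^2q')=O(P^{-1/2})$.

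**Separation:** The terms in $\delta$ cancel in $L(R^\circ)$. For our parameters, (B-1) is tight up to $O(1/P)$, and $w_2^2+v_2^2+N_2=\Sigma_2^+(1+O(P^{-1/2}))$. Hence
$$\Lambda-L(R^\circ)=O(P^{-1/2}),\qquad R_2^\circ=\tfrac12\log P+\log e_{*1}-\delta.$$
Suppose a time-shared triple lies within $P^{-1/2}$ of $R^\circ$. Then each bracket in (B-2) is $O(P^{-1/2})$. Since $B_2=\frac12\log\rho+\log e_1$, the first two brackets give
$$E\log e_1=\log e_{*1}-\delta+o(1).\tag{B-3}$$

Let $\mathcal B$ be the event $\log e_1<\log e_{*1}-\delta/2$. On $\mathcal B$, $f_*-f$ is bounded below by a positive constant. The third bracket thus shows that $\mathcal B$ has probability $\alpha=O(P^{-1/2})$. Since $e_1^2\ge1/\rho$, Jensen's inequality gives
$$E[\log e_1;\mathcal B]\ge-\tfrac\alpha2\log(P/\alpha)\to0.$$
So $E\log e_1\ge\log e_{*1}-\delta/2-o(1)$, which contradicts (B-3). Hence $R^\circ\notin\mathcal R^{ts}_{DPC}$ for large $P$. ∎

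## APPENDIX C
## PROOF OF THEOREM 3

**Reduction to a divergence inequality:** Replacing $(v_1,v_2)$ by $(v_1+2\kappa\varepsilon,v_2+\varepsilon)$ preserves the hypotheses for small $\varepsilon>0$. So we may assume $0<\kappa v_2<v_1$. Put
$$x=\frac X{v_1-\beta v_2},\qquad G=\frac{Y_2-v_2x}{\sqrt{N_2}},$$
$$u_1=\frac{\beta\sqrt{N_2}}{v_1},\qquad u_2=\frac{\sqrt{N_2}}{v_2},\qquad V_i=1+\frac{N_i}{v_i^2},\qquad p=\frac{\kappa v_2}{v_1}.$$
Then $V_1>1$, and (3) gives
$$0<p<1,\qquad u_1\le pu_2/3,\qquad V_2=1+u_2^2,\qquad1+u_1^2\le V_1\le p^2V_2.\tag{C-1}$$

Let $\mathsf B$ be an independent standard Brownian motion in $\mathbb R^n$. For $V\ge1+u^2$ with $V>1$, put $J_{u,V}=x+uG+\mathsf B_{V-1-u^2}$. Given $W$, the vector $Y_i/v_i$ has the law of $J_{u_i,V_i}$.

Fix a value of $W$. Let $D(u,V)$ be the divergence of $J_{u,V}$ from $\mathcal N(0,VI)$. Let $d(t)$ be the conditional divergence, given $x$, of $\sqrt t\,G+\mathsf B_{1-t}$ from $\mathcal N(0,I)$. These laws are finite mixtures of Gaussians with a common nonsingular covariance, which justifies the differentiations below. We shall prove that (C-1) implies
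$$D(u_2,V_2)\le c_1D(u_1,V_1)+c_2\,d(1),\qquad c_1=\frac{V_1}{pV_2},\quad c_2=\frac{(u_2-u_1)^2}{(1-p)V_2}.\tag{C-2}$$

To see that this suffices, put $j_i=x+u_iG$. The second moments in (C-2) combine into
$$Q=\frac{c_1\|j_1\|^2}{V_1}+c_2\|G\|^2-\frac{\|j_2\|^2}{V_2}=\frac{\|j_1-pj_2\|^2}{p(1-p)V_2}.\tag{C-3}$$
A star will denote the value of a quantity when $x,G$ are independent standard Gaussians. Averaging (C-2) over $W$ gives
$$c_1\log\frac{\mathsf N(Y_1|W)}{v_1^2+N_1}\le\log\frac{\mathsf N(Y_2|W)}{v_2^2+N_2}-c_2\log\frac{\mathsf N(Y_2|W,X)}{N_2}+EQ-Q^*.$$
Since $Y_1-\kappa Y_2=v_1(j_1-pj_2)+\sqrt{1-\beta^2}Z'$, (4-2) says that $EQ\le Q^*$. By (4-1) the right side is then nonpositive, as required.

**Score identities:** Let $f$ be the density of $J=J_{u,V}$, and let $\gamma_V$ be that of $\mathcal N(0,VI)$. Define
$$\phi_V=\nabla\log\frac f{\gamma_V}(J),\qquad\zeta_V=\frac{V-1}u\,\nabla\log\frac{f(\cdot|x)}{\gamma_{V-1}(\cdot-x)}(J)\quad(u\ne0).$$
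For $V>1+u^2$,
$$\partial_VD=-\tfrac12\|\phi_V\|^2,\qquad\|\zeta_V\|^2=2d'\Big(\frac{u^2}{V-1}\Big),\qquad\partial_uD=\langle\phi_V,\zeta_V\rangle.\tag{C-4}$$
The first two are de Bruijn's identity, without and with conditioning on $x$. For the third, write the added noise as $\sqrt{V-1-u^2}$ times a fixed Gaussian vector. Then $\partial_uD=\langle\phi_V,\partial_uJ\rangle$, where
$$\partial_uJ=\frac{(V-1)G-u(J-x)}{V-1-u^2}.$$
Tweedie's formula $E[A|A+\mathsf B_s]=A+\mathsf B_s+s\nabla\log f_{A+\mathsf B_s}(A+\mathsf B_s)$ shows that $E[\partial_uJ|x,J]=\zeta_V$.

The score of an independent sum is the conditional mean of the score of a summand. Together with Tweedie's formula, this gives, for $V'\ge V$,
$$E[V\phi_V|J_{u,V'}]=V'\phi_{V'},\qquad E[\zeta_V|x,J_{u,V'}]=\zeta_{V'}.$$
In particular $d'$ is nonnegative and nondecreasing. Also $d(0)=0$.

For $0<r\le1$, let $\Pi_r$ be conditional expectation given $\{J_{u,V'}:V'\ge V/r\}$. These are increasing orthogonal projections. Since $D(u,V')\to0$ as $V'\to\infty$, the preceding identities give
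$$2D(u,V)=V\!\int_0^1\|\Pi_r\phi_V\|^2dr,\qquad\|\Pi_r\zeta_V\|^2\le2d'\Big(\frac{u^2r}{V-r}\Big).\tag{C-5}$$
Hence $\partial_V(VD)\le0$. Increasing $V_1$ therefore only strengthens (C-2), and **we assume from now on that $V_1=p^2V_2$**.

### Case 1: $V_1\ge1+u_1u_2$

For $u\in[u_1,u_2]$, let $\delta(u)$ increase affinely from $pV_2$ to $V_2$. Put
$$V=(1+p)\delta-pV_2,\qquad c=V/\delta,\qquad\chi=pV_2/V,\qquad t(u)=u^2/(V-1).$$
Then $V$ runs affinely from $V_1$ to $V_2$, so $V>1+u^2$ in the interior. The weight $c$ runs from $c_1$ to $1$. With dots for derivatives in $u$,
$$c\dot V-\dot cV=c^2\dot\delta,\qquad\dot cV=c^2\dot\delta\chi,\qquad1/\dot\delta=c_2/(u_2-u_1).$$

Let $\mathsf R=\int_0^1(1-\Pi_r)\,dr$. This is the self-adjoint operator with spectral projections $\Pi_r$ and spectrum in $[0,1]$. By (C-4), (C-5) and completion of the square,
$$\frac d{du}(cD)=c\langle\phi,\zeta\rangle-\frac{c^2\dot\delta}2\langle\phi,(1+\chi\mathsf R)\phi\rangle\le\frac1{2\dot\delta}\langle\zeta,(1+\chi\mathsf R)^{-1}\zeta\rangle.$$
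The spectral theorem gives $(1+\chi\mathsf R)^{-1}=\frac1{1+\chi}+\int_0^1\frac{\chi\Pi_r}{(1+\chi r)^2}dr$. Thus
$$\frac d{du}(cD)\le\frac{c_2}{u_2-u_1}\left[\frac{d'(t(u))}{1+\chi}+\int_0^1\frac\chi{(1+\chi r)^2}\,d'\Big(\frac{u^2r}{V-r}\Big)dr\right].$$

It suffices to bound the integral of the bracket by $(u_2-u_1)d(1)$. Both quantities are linear in $d'$, which is a nonnegative mixture of the steps $\mathbb 1\{t>\tau\}$, $0\le\tau<1$. For one step the required inequality is
$$\int_{u_1}^{u_2}\frac{\mathbb 1\{t(u)>\tau\}}{1+pV_2\tau/(\tau+u^2)}\,du\le(1-\tau)(u_2-u_1).\tag{C-6}$$
This is clear for $\tau=0$, so let $\tau>0$.

Suppose $u_1\le0$. The function $t$ is convex, vanishes at $0$, and is at most $1$ at both endpoints. So $t\le\tau$ on $[\tau u_1,\tau u_2]$, and (C-6) follows.

Suppose $u_1>0$. The inequality $V-1\ge uu_2$ holds at both endpoints, so $t(u)\le s:=u/u_2$ throughout. Put
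$$\epsilon=u_1/u_2\le p/3,\quad m=\max(\epsilon,\tau),\quad l=\min(\epsilon,\tau),\quad\theta=1/V_2<p^2,$$
$$H(s)=1+\frac\theta p+\frac{(1-\theta)s^2}{p\tau}.$$
The integrand in (C-6) vanishes for $s<m$ and is at most $1-1/H(s)$. Since $(1-\tau)(1-\epsilon)=(1-m)(1-l)$, we need $\operatorname{av}(1/H)\ge l$, where av is the mean over $[m,1]$.

By Cauchy–Schwarz, $\operatorname{av}(1/H)\operatorname{av}(Hs^{-4})\ge(\operatorname{av}s^{-2})^2=m^{-2}$. So it is enough that $lm^2\operatorname{av}(Hs^{-4})\le1$. We have $lm=\epsilon\tau$ and $l(m^{-1}+1+m)\le1+\epsilon+\epsilon^2\le1+p/2$. Hence
$$\begin{aligned}lm^2\operatorname{av}(Hs^{-4})&=\Big(1+\frac\theta p\Big)\frac{l(m^{-1}+1+m)}3+\frac{(1-\theta)\epsilon}p\\&\le\tfrac13\big[(1+\theta/p)(1+p/2)+1-\theta\big]\\&\le1-\tfrac16(1-p)(2-p)\le1.\end{aligned}$$
The last line uses that the middle expression increases in $\theta$ and that $\theta<p^2$. This proves (C-6), and hence (C-2).

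### Case 2: $V_1<1+u_1u_2$

Here $u_1>0$. Since $(1-p^2)V_2=V_2-V_1\le u_2^2-u_1^2$,
$$c_2\ge(1+p)\frac{u_2-u_1}{u_2+u_1}\ge(1+p)\frac{3-p}{3+p}\ge1.$$
Put
$$\xi_1=\Big(1-\frac{u_1}{u_2}\Big)x,\quad\xi_2=\frac{u_1}{u_2}j_2,\quad S=\xi_1+\xi_2=j_1,\quad\nu=V_1-1-u_1^2,\quad T=\frac1{u_1(u_2-u_1)}.$$
The case assumption says that $\nu T<1$. We observe $O_s=sS+\mathsf B_s$ and realize $J_{u_1,V_1}$ as $J=\nu O_{1/\nu}$, or as $J=S$ if $\nu=0$. For $0\le s\le T$ define
$$\Phi(s)=c_1h(J|O_s)+c_2h(\xi_2|\xi_1,O_s)-h(\xi_2|O_s).$$
Let $K(s)$ be the $2\times2$ Gram matrix of the errors $\xi_i-E[\xi_i|O_s]$. Put $\mathbf 1=(1,1)^T$ and $\nu_s=\nu/(1-\nu s)$. Dots now denote derivatives in $s$.

**Two differential inequalities:** We have
$$I(J;O_s)=I(S;O_s)-\tfrac12\log(1-\nu s),\qquad I(\xi_2;O_s)=I(S;O_s)-I(S;O_s|\xi_2).$$
The identity $\frac d{ds}I(S;O_s)=\frac12\mathrm{mmse}(S|O_s)$ of [13] and its conditional forms give
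$$2\dot\Phi=(1-c_1)\,\mathrm{mmse}(S|O_s)-c_2\,\mathrm{mmse}(S|\xi_1,O_s)-\mathrm{mmse}(S|\xi_2,O_s)-c_1\nu_s.$$
Let $e_1,e_2$ be the standard basis of $\mathbb R^2$. Linear estimation bounds $\mathrm{mmse}(S|\xi_i,O_s)$ by the concave function $L_i(K)=\min_\lambda(\mathbf 1-\lambda e_i)^TK(\mathbf 1-\lambda e_i)$. Hence
$$\dot\Phi\ge\psi_s(K):=\tfrac12\big[(1-c_1)\mathbf 1^TK\mathbf 1-c_2L_1(K)-L_2(K)-c_1\nu_s\big],\tag{C-7}$$
and $\psi_s$ is convex.

For $A=z_1\xi_1+z_2\xi_2$, the filtering equation is $dE[A|O_s]=\mathrm{Cov}(A,S|O_s)\,d\tilde{\mathsf B}_s$, where $\tilde{\mathsf B}$ is the innovation Brownian motion. By Cauchy–Schwarz,
$$z^T\dot Kz=-\tfrac1nE\|\mathrm{Cov}(A,S|O_s)\|_F^2\le-(z^TK\mathbf 1)^2.$$
That is,
$$\dot K\preceq-K\mathbf 1\mathbf 1^TK.\tag{C-8}$$
Both (C-7) and (C-8) are equalities when $(\xi_1,\xi_2)$ has i.i.d. jointly Gaussian coordinates. For such a pair $\Phi(s)=F_s(K(s))$, where, up to a function of $s$ alone,
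$$2F_s(K)=c_1\log(\mathbf 1^TK\mathbf 1+\nu_s)+c_2\log(\det K/K_{11})-\log K_{22}.$$
Let $\Gamma(s)$ be the symmetric gradient of $F_s$ at $K^*(s)$.

**Positivity of $\Gamma$:** We have $K^*(s)^{-1}=K^*(0)^{-1}+s\mathbf 1\mathbf 1^T$, and the off-diagonal entry of $K^*(0)^{-1}$ is $-T$. So $K^*(T)$ is a diagonal matrix $\mathrm{diag}(\alpha_1,\alpha_2)$. Put $\alpha=\alpha_1+\alpha_2$ and $\eta=T-s$. Positive definiteness of $K^*(s)$ gives $\eta\alpha<1$. With $y=z_1+z_2$, the Sherman–Morrison formula yields
$$2z^T\Gamma z=\frac{c_1(1-\eta\alpha)(1+\eta\nu_T)}{\alpha+\nu_T}y^2+\frac{c_2(z_2-\eta\alpha_2y)^2}{\alpha_2(1-\eta\alpha_2)}-\frac{z_2^2}{\alpha_2+\eta\alpha_2^2/(1-\eta\alpha)}.$$
Minimizing over $y$ shows that, for $\eta>0$, this form is nonnegative exactly when
$$\frac{\eta(\alpha+\nu_T)}{c_1(1+\eta\nu_T)}\le1+(1-\eta\alpha)\Big[\frac1{c_2}+\frac{1-1/c_2}{\eta\alpha_2}\Big].$$
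The left side increases in $\eta$. The right side decreases, because $c_2\ge1$. The inequality holds at $\eta=T$, since $2\Gamma(0)$ is the quadratic form (C-3) in the variables $\xi_1,\xi_2$. So it holds for all $0<\eta\le T$, and by continuity $\Gamma\succeq0$ on $[0,T]$.

**A monotone quantity:** Put $\Delta=K-K^*$ and $\Psi=\Phi-\Phi^*-\mathrm{tr}(\Gamma\Delta)$. The Gaussian equality cases give, for all $K$ near $K^*(s)$,
$$\partial_sF_s(K)-\mathbf 1^TK\,\nabla F_s(K)\,K\mathbf 1=\psi_s(K).$$
Differentiating at $K^*$ in the direction $\Delta$ gives
$$\mathrm{tr}(\dot\Gamma\Delta)=\mathrm{tr}(\nabla\psi_s(K^*)\Delta)+2\,\mathbf 1^TK^*\Gamma\Delta\mathbf 1.$$
Combining this with (C-7), (C-8), $\Gamma\succeq0$ and the convexity of $\psi_s$, we get
$$\dot\Psi\ge\big[\psi_s(K)-\psi_s(K^*)-\mathrm{tr}(\nabla\psi_s(K^*)\Delta)\big]+\mathbf 1^T\Delta\Gamma\Delta\mathbf 1\ge0.$$

At time $T$ we have $\Phi\le c_1h(J|O_T)+(c_2-1)h(\xi_2|O_T)$. Equality holds for the starred pair, because $K^*(T)$ is diagonal. The Gaussian maximum entropy bound and $\log(1+t)\le t$ then give
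$$\Phi(T)-\Phi^*(T)\le\frac{c_1\mathbf 1^T\Delta\mathbf 1}{2(\alpha+\nu_T)}+\frac{(c_2-1)\Delta_{22}}{2\alpha_2}=\mathrm{tr}(\Gamma(T)\Delta(T)).$$
Thus $\Psi(0)\le\Psi(T)\le0$. Since $\Gamma(0)\succeq0$, we may replace the covariance matrix $K(0)$ by the second moment matrix. This gives $\Phi(0)-\Phi^*(0)\le\frac12(Q-Q^*)$, which is (C-2). ∎
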